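\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,hyperref}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\cR}{\mathcal R}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ip}[1]{\langle #1\rangle}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}[lemma]{Definition}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}

\title{Private Linear Regression with Bounded Memory:\\ Optimal Rates from Approximate to Pure Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One pass of differentially private gradient descent (DP-GD), which stores $O(d)$ numbers, is minimax optimal for linear regression under zero concentrated DP. Under $(\eps,\delta)$-DP, its guarantee deteriorates with $\ln(1/\delta)$, although the minimax rate does not. We determine how much of this loss is forced by limited memory. Consider $n$ well-conditioned Gaussian samples in dimension $d$, a fixed $\eps\le1$, and algorithms that make $p$ passes with $s$ bits. We prove that, up to logarithmic factors, the minimax excess risk for a given product $ps$ is
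\[
\min\Big\{1,\ \gamma+\gamma^{3/2}\sqrt{\tfrac{dL}{ps}}\Big\},\qquad \gamma=\tfrac dn,\qquad L=\min\{d,\ln(1/\delta)\},
\]
for every $\delta\le n^{-2}$ and every budget from nearly linear upwards. With nearly linear memory, the unconstrained minimax rate is therefore out of reach, but the rate of DP-GD can be improved polynomially: under pure DP, $\tilde\Theta(d^{4/3})$ samples are necessary and sufficient. The lower bound is unconditional and loses no logarithmic factors. The matching algorithm combines a randomized test, a rejection step applied to the Gaussian mechanism, and subsampling.
\end{abstract}

\section{Introduction}

In private linear regression, one observes $n$ independent pairs $(x_i,y_i)$ with $y_i=x_i^\top\theta^*+z_i$, where $x_i\in\R^d$ has covariance $\Sigma$. The task is to release a differentially private (DP) estimate $\hat\theta$ with small excess risk
\begin{equation}\label{eq:risk}
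\cR(\hat\theta)=\tfrac12\|\Sigma^{1/2}(\hat\theta-\theta^*)\|^2 .
\end{equation}
Bombari, Luo, Seroussi and Mondelli \cite{blsm} settled the rate of this problem for well-conditioned Gaussian data when $d/n\to\gamma$. Under $\rho^2/2$ zero concentrated DP (zCDP), the minimax risk has order $\gamma+\gamma^2/\rho^2$. It is attained by DP-GD with a single pass and a single stored iterate. Thus, under zCDP, optimal accuracy needs no more resources than ordinary online learning.

The choice of zCDP matters here. It was made in \cite{blsm} to avoid a logarithmic mismatch with the $(\eps,\delta)$-DP lower bound of \cite{cai}. Translated to $(\eps,\delta)$-DP \cite{bs}, the guarantees for gradient methods \cite{blsm,brown} read
\begin{equation}\label{eq:dpgd}
\tilde O\Big(\gamma+\frac{\gamma^2\ln(1/\delta)}{\eps^2}\Big).
\end{equation}
This mismatch cannot be repaired by a better minimax lower bound. Estimators built from robust statistics achieve $\tilde O(\gamma+\gamma^2/\eps^2)$ even for $\delta=0$ \cite{auz}. However, they work with the whole dataset at once.

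This leaves open what is optimal, under the standard definition of privacy, among algorithms with the resources of DP-GD. One might expect either that \eqref{eq:dpgd} is the best such algorithms can do, or that a cleverer streaming method removes the dependence on $\delta$. We show that both expectations are wrong, and we find the optimal rate for every memory budget.

\subsection{Main results and contributions}

Let $\gamma=d/n$ and $L=\min\{d,\ln(1/\delta)\}$. Let $S$ be the number of passes times the number of bits of memory.
\begin{enumerate}
\item Every $(\eps,\delta)$-DP algorithm has worst-case risk at least a constant times
\begin{equation}\label{eq:rate}
\min\Big\{1,\ \gamma+\frac{\gamma^{3/2}}{\eps}\sqrt{\frac{dL}{S}}\Big\},
\end{equation}
see Theorem \ref{thm:lower}. The update rule is arbitrary and, as in \cite{blsm}, only the final output has to be private. In the proportional regime, $S=o(dL)$ rules out any improvement over the zero predictor (Corollary \ref{cor:prop}).

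\item For fixed $\eps$, we give an algorithm that matches \eqref{eq:rate} up to logarithmic factors, jointly in $n$, $d$, $\delta$ and $S$ (Theorem \ref{thm:upper}). It makes $O(\ln^2n)$ passes on every input, and with high probability a single pass on data from the model.

\item Consequently, the number of samples needed for a small constant risk under pure DP is
\[
\tilde\Theta\big(d+d^{5/3}S^{-1/3}\big).
\]
With nearly linear memory this is $\tilde\Theta(d^{4/3})$. It lies strictly between the $d$ samples needed without a memory constraint and the $d^{3/2}$ used by noise calibrated to the Euclidean sensitivity of the gradient.
\end{enumerate}

The table below compares the rates for $\eps=1$ and $\ln(1/\delta)\le d$, omitting logarithmic factors and the cap at $1$. When $\gamma L>1$, the middle rate is the geometric mean of the other two.
\begin{center}
\begin{tabular}{ccc}
\toprule
DP-GD guarantee & Optimum for $S=\tilde O(d)$ & Optimum for $S=\infty$\\
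\midrule
$\gamma+\gamma^2L$ & $\gamma+\gamma^{3/2}\sqrt L$ & $\gamma$\\
\bottomrule
\end{tabular}
\end{center}
Our bounds concern information rather than running time. In particular, the test used by our algorithm involves an exhaustive search.

\section{Related work}

\paragraph{DP linear regression.}
The closest work is \cite{blsm}, whose data model and hidden-state setting we adopt. Other analyses of private gradient methods include \cite{cai,brown}. Rates in which $\ln(1/\delta)$ does not multiply the dimension have been obtained from robust estimators, in exponential time \cite{lko,auz} and through sum-of-squares relaxations \cite{abmt,cdmm}. These works do not constrain memory.

\paragraph{Memory and privacy.}
Dinur, Stemmer, Woodruff and Zhou \cite{dswz} separated private from non-private space complexity under cryptographic assumptions. Epasto, Lyu and Manurangsi \cite{elm} proved unconditional separations for user-level privacy under continual release, where the difficulty is to remember which users are overactive. Our problem has one record per individual, i.i.d.\ Gaussian data and a single output, so neither argument applies to it.

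\paragraph{Learning with bounded memory.}
Without privacy, memory-sample tradeoffs are known for regression at very high precision \cite{ssv} and for correlation detection and planted models \cite{ds,dh,mst}. Non-private mean estimation needs only $\tilde O(d)$ bits, see \cite{wwd} for finer results. From this literature we borrow the standard reduction to a communication protocol and the product structure of its transcripts.

\paragraph{Technical tools.}
Our lower bound uses group privacy in the manner of packing arguments \cite{ht} and of reductions from robustness \cite{gh}. It also uses Talagrand's inequality \cite{tal} and the known fact that Gaussian smoothing turns a Wasserstein bound into a relative entropy bound, see \cite{bgl}. Our algorithm draws on propose-test-release \cite{dl}, on amplification by subsampling \cite{klnrs}, and on the observation that sampling can make a non-private procedure private \cite{lqs}. The conversion to pure DP by mixing with a uniform output is folklore, see \cite{lwmw}.

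\section{Preliminaries}

\paragraph{Notation.}
We write $\|\cdot\|$, $\|\cdot\|_\op$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. For a matrix $V$, the submatrix with rows in $A$ is $V_A$. The letters $c,C$ stand for positive absolute constants that may differ between occurrences. A tilde hides powers of $\ln n$.

\paragraph{Linear regression.}
We work with the following class. None of its parameters is known to the algorithm.
\begin{assumption}[Data distribution]\label{ass:data}
The samples are i.i.d., with $x\sim\mathcal N(0,\Sigma)$ and $y=x^\top\theta^*+z$, where $z\sim\mathcal N(0,\zeta^2)$ is independent of $x$. Moreover, $\frac12I\preceq\Sigma\preceq2I$, $\|\theta^*\|\le1$ and $\frac12\le\zeta^2\le1$.
\end{assumption}

\paragraph{Differential privacy.}
An algorithm $\mathcal M$ is $(\eps,\delta)$-DP \cite{dr} if
\[
\PP(\mathcal M(\mathcal D)\in E)\le e^\eps\,\PP(\mathcal M(\mathcal D')\in E)+\delta
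\]
for all events $E$ and all datasets $\mathcal D,\mathcal D'$ that differ in one sample. Pure DP is the case $\delta=0$, for which $L=d$. If two datasets differ in $j$ samples, the same inequality holds with parameters $(j\eps,\,je^{j\eps}\delta)$. This property is called group privacy.

\paragraph{Bounded memory.}
We use the following model of computation.
\begin{definition}
A $(p,s)$-algorithm reads the samples $p$ times, always in the order $1,\dots,n$, and keeps a state in $\{0,1\}^s$. It has free read-only access to a secret random seed $\omega$ of any size, independent of the data. Each new state is a measurable function of the time step, the old state, the current sample and $\omega$. The output is a measurable function of the last state and $\omega$.
\end{definition}
We set
\[
\cR^*(S)=\inf_{\mathcal M}\ \sup\ \E[\cR(\hat\theta)].
\]
The infimum is over $(\eps,\delta)$-DP $(p,s)$-algorithms with $ps\le S$, and the supremum is over the distributions in Assumption \ref{ass:data}.

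\begin{assumption}[Parameter range]\label{ass:range}
We have $\eps\in(0,1]$, $n\ge d/\eps$, $0\le\delta\le n^{-2}$, and $d$ exceeds a sufficiently large absolute constant.
\end{assumption}

\section{Memory and the cost of privacy}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Let Assumption \ref{ass:range} hold. For every $S\ge d$,
\[
\cR^*(S)\ge c\,\min\Big\{1,\ \gamma+\frac{\gamma^{3/2}}{\eps}\sqrt{\frac{dL}{S}}\Big\}.
\]
\end{theorem}

The hard instances are as follows. For $\mu\in\R^d$, let $P_\mu$ be the law of $(x,y)$, where $y\sim\mathcal N(0,1)$ and $x\mid y\sim\mathcal N(y\mu,I)$. This is a Gaussian linear model with
\[
\Sigma=I+\mu\mu^\top,\qquad \theta^*=\frac{\mu}{1+\|\mu\|^2},\qquad \zeta^2=\frac1{1+\|\mu\|^2}.
\]
It satisfies Assumption \ref{ass:data} when $\|\mu\|\le1$. Write $\hat\theta=\|\hat\theta\|u$ with $\|u\|=1$. Since $\Sigma\theta^*=\mu$ and $\Sigma\succeq I$, expanding \eqref{eq:risk} and minimizing over $\|\hat\theta\|$ gives
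\begin{equation}\label{eq:overlap}
\cR(\hat\theta)\ge\cR(0)-\tfrac12\ip{u,\mu}_+^2,\qquad \cR(0)=\frac{\|\mu\|^2}{2(1+\|\mu\|^2)} .
\end{equation}
It therefore suffices to bound the overlap $\ip{u,\mu}$.

\begin{proposition}\label{prop:overlap}
Let $\eps,\beta>0$ and $M>8$, and let $\ell$ satisfy
\begin{equation}\label{eq:cond}
\max\{1,\eps\}\le\ell\le\eps n,\qquad \frac{16\eps^2n}{\ell}\le S\le n\ell,\qquad n\delta\le e^{-M\ell}.
\end{equation}
Put $\sigma^2=\ell^{3/2}/(\eps n^{3/2}S^{1/2})$. Draw $\mu\sim\mathcal N(0,\beta^2I)$, and then $n$ samples from $P_\mu$. If the unit vector $u$ is the output of an $(\eps,\delta)$-DP $(p,s)$-algorithm with $ps\le S$, then
\[
\PP\Big(\ip{u,\mu}_+^2\ge2M\ell\,\beta^2\big(1+\beta^2/\sigma^2\big)\Big)\le\frac{166}{M-8}+\frac2n .
\]
\end{proposition}

In the regime studied in \cite{blsm}, this has the following consequence.

\begin{corollary}\label{cor:prop}
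Fix any $\eps>0$. Let $n,d\to\infty$ with $d/n$ converging to a positive constant, and let $\delta\le n^{-2}$. Consider any sequence of $(\eps,\delta)$-DP $(p,s)$-algorithms with $ps=o(dL)$. There are distributions satisfying Assumption \ref{ass:data} for which $\cR(0)\to1/6$ and, with probability $1-o(1)$,
\[
\cR(\hat\theta)\ge\cR(0)-o(1).
\]
\end{corollary}

For example, a pure DP method that stores $\tilde O(d)$ bits must make $\tilde\Omega(d)$ passes to learn anything from $O(d)$ samples. Under zCDP, one pass is already optimal.

\paragraph{Proof ideas for Theorem \ref{thm:lower}.}
Draw a shift $g\sim\mathcal N(0,\sigma^2I)$ and mark a fraction of about $\alpha$ of the samples. We modify the data so that the unmarked samples depend on $\mu$ only through $\mu-g$, while the marked ones move in the opposite direction and compensate. Cut the stream into windows of about $w=\alpha/\sigma^2$ samples. The modification is designed so that each window, averaged over $g$, has \emph{exactly} its original law.

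The modification is thus visible only through dependence between windows, and any evidence of it must pass through the memory. We show that each bit crossing a window boundary contributes $O(1/w)$ to the relative entropy between the original and the modified execution. The total is $O(nS/w^2)$. Erasing the marked samples costs a further $O(\eps\alpha n)$ by group privacy.

After this erasure, the output depends on $\mu$ only through $\mu-g$. Hence the algorithm gains at most about $nS/w^2+\eps\alpha n$ nats on $\mu$ beyond what $\mu-g$ reveals. Setting both terms equal to $\ell$ gives the value of $\sigma^2$ above. Group privacy is available up to $\ell\approx\ln(1/\delta)$, which is how $L$ enters. The full argument is in Appendix \ref{app:lower}.

\section{Optimal rates}\label{sec:upper}

\begin{theorem}\label{thm:upper}
Let Assumptions \ref{ass:data} and \ref{ass:range} hold, and let $s\ge Cd\ln n$. Algorithm \ref{alg:main} below is an $(\eps,\delta)$-DP $(p,s)$-algorithm with $p\le C\ln^2n$, and
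\[
\E[\cR(\hat\theta)]\le\frac{C\ln^Cn}{\eps^2}\Big(\gamma+\gamma^{3/2}\sqrt{\frac{dL}{s}}\Big).
\]
The privacy, memory and pass bounds hold for every dataset. On data from the model, the algorithm finishes in one pass with probability at least $1-1/n$.
\end{theorem}

The zero predictor has risk at most $1$, so Theorems \ref{thm:lower} and \ref{thm:upper} combine as follows.

\begin{corollary}
Fix $\eps\in(0,1]$ and let Assumption \ref{ass:range} hold. For all $S\ge Cd\ln^3n$,
\[
\cR^*(S)=\tilde\Theta\Big(\min\Big\{1,\ \gamma+\gamma^{3/2}\sqrt{dL/S}\Big\}\Big).
\]
\end{corollary}

The main task is to privately add $N\le n$ vectors $v_1,\dots,v_N$, which we view as the rows of a matrix $V$. For an integer $J\ge1$ and a large absolute constant $C_0$, set
\begin{equation}\label{eq:params}
k=\lceil6L\ln n\rceil,\qquad D=C_0(d+k),\qquad \Lambda=C_0D\ln n,\qquad \Gamma=27J\Lambda .
\end{equation}
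All inputs will satisfy $\|v_i\|^2\le D$. We call $V$ \emph{spread} if $\|V_A\|_\op^2\le\Gamma$ whenever $|A|\le2k$. In words, no small set of rows has large energy along a common direction.

\subsection{Testing with few bits}

\begin{algo}[Test]\label{alg:test}
If $J\ge\min\{k,N\}$, accept. Otherwise, set $b=\lceil96k/J\rceil$. For every dyadic interval $I=\{(j-1)2^h+1,\dots,j2^h\}\cap[N]$ with $2^h<8N/J$, indexed by $(h,j)$:
\begin{enumerate}
\item Read from the seed an independent $b\times d$ standard Gaussian matrix $G_I$.
\item While $I$ is being read, store the vectors $G_Iv_i$, with entries rounded toward zero to integers.
\item Reject if some collection of at most $b$ of them forms a matrix of squared operator norm above $\Lambda b$. Discard the vectors when $I$ ends.
\end{enumerate}
Accept if no interval leads to rejection.
\end{algo}

\begin{proposition}\label{prop:test}
Algorithm \ref{alg:test} makes one pass and uses $O(Nk\ln n/J^2)$ bits. Moreover:
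\begin{enumerate}
\item[(i)] Replacing a row by zero does not decrease the acceptance probability.
\item[(ii)] If $V$ is not spread, it is accepted with probability at most $e^{-k}$.
\item[(iii)] If the rows are independent and $\E\exp(\ip{v_i,u}^2/16)\le2$ for all unit $u$, then $V$ is accepted with probability at least $1-n^{-3}$.
\end{enumerate}
\end{proposition}

\subsection{One-sided privacy through rejection}

Set $\eta=1/(256\ln n)$, $\tau=\sqrt{\Gamma/\eta}$ and $\bar V=V/\tau$, with rows $\bar v_i$. Given $\xi\in\R^d$, define for $\lambda\in[0,1]^N$
\begin{equation}\label{eq:F}
F(\lambda)=\tfrac12\|\xi+\bar V^\top\lambda\|^2-\sum_i\big(\lambda_i+\tfrac12\lambda_i^2\big),\qquad
\Phi(\lambda)_i=\big[\ip{\bar v_i,\xi+\bar V^\top\lambda}-1\big]_0^1,
\end{equation}
where $[\cdot]_0^1$ is the projection onto $[0,1]$.

\begin{algo}[Noisy sum with rejection]\label{alg:sum}\leavevmode
\begin{enumerate}
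\item Run Algorithm \ref{alg:test}. If it rejects, return $\perp$.
\item Read $\xi\sim\mathcal N(0,I)$ from the seed and set $\lambda^0=0$. For $t<r:=\lceil\log_2(100k)\rceil$, let $\lambda^{t+1}$ be $\Phi(\lambda^t)$ rounded down to multiples of $1/(100k)$.
\item With probability $\frac12\min\{1,e^{F(0)-F(\lambda^r)}\}$, return $\sum_iv_i+\tau\xi$. Otherwise, return $\perp$.
\end{enumerate}
\end{algo}

The vectors $\lambda^t$ are never stored. Given $V^\top\lambda^t$, one pass computes $V^\top\lambda^{t+1}$ and the scalar sum in \eqref{eq:F}.

\begin{proposition}\label{prop:onesided}
Let $V'$ be obtained from $V$ by replacing one row with zero. Let $\mathsf M_V$ and $\mathsf M_{V'}$ be the corresponding output laws of Algorithm \ref{alg:sum}. For every event $E$,
\[
\mathsf M_V(E)\le e^2\,\mathsf M_{V'}(E)+e^{-k}.
\]
\end{proposition}

\subsection{Gradient descent}

\begin{algo}[Bounded-memory private regression]\label{alg:main}
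Take $H=\lceil16\ln n\rceil$ consecutive disjoint batches of size $N=\lfloor n/H\rfloor$. Set
\[
J=\big\lceil\sqrt{CNk\ln n/s}\,\big\rceil,\qquad q=\eps/20,\qquad \kappa=12\sqrt{\ln n}.
\]
Let $\mathrm{rd}$ round each coordinate toward zero to a multiple of $n^{-2}$. Start from $\theta=0$. For each batch, using fresh randomness:
\begin{enumerate}
\item Let $g_i=\mathrm{rd}\big(x_i(y_i-x_i^\top\theta)/\kappa\big)$ if $|y_i-x_i^\top\theta|\le\kappa$ and $\|x_i\|^2\le D$. Otherwise, let $g_i=0$.
\item Independently for each $i$, let $v_i=g_i$ with probability $q$, and $v_i=0$ otherwise.
\item Run Algorithm \ref{alg:sum}. If it returns $Y\ne\perp$, set $\hat g=\kappa Y/(qN)$ and $\theta\leftarrow\mathrm{rd}(\mathrm{Proj}(\theta+\hat g/2))$, where $\mathrm{Proj}$ projects onto the unit ball.
\end{enumerate}
With probability $1/n$, output a uniform point of $n^{-2}\mathbb Z^d$ in the unit ball. Otherwise, output $\theta$.
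\end{algo}

\paragraph{Proof ideas for Theorem \ref{thm:upper}.}
The Gaussian mechanism pays $\ln(1/\delta)$ to cover the rare outputs whose noise is aligned with a sample. We suppress these outputs by rejection. The variable $\lambda_i$ represents a fractional removal of row $i$, and the density of a released output is proportional to $e^{-\max F}$, up to a constant factor. A complete removal costs $3/2$ in \eqref{eq:F}, so adding a row raises this density by at most a constant factor. On spread inputs, $F$ is concave in sparse directions, and its sparse maximizer can be found in $O(\ln n)$ passes.

This controls only the effect of adding a row. Subsampling supplies the reverse inequality, because every row is absent with constant probability. As a result, the test only has to be monotone, and it needs no bound on its sensitivity.

Finally, a violation of spreadness is visible in $\Omega(J)$ intervals, and each of them misses it with probability $e^{-\Omega(b)}$. The test then stores about $(N/J)(k/J)$ numbers. This allows $J=\tilde O(1+\sqrt{nL/s})$, and the noise contributes $\tilde O(J\gamma^2/\eps^2)$ to the risk. Details are in Appendix \ref{app:upper}.

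\section{Discussion and future directions}

For fixed $\eps$, we have determined the optimal rate of private regression as a function of the memory budget, up to logarithmic factors. The dependence on $\delta$ that separates gradient methods from minimax optimal estimators is partly unavoidable. It disappears once $S$ reaches the order of $\gamma dL$, and not before.

Several questions remain. Our two bounds scale as $1/\eps$ and $1/\eps^2$, so they do not match when $\eps$ is polynomially small. When $\delta$ is an inverse polynomial in $n$, the gap between the rates in the introduction is itself logarithmic, and Theorem \ref{thm:upper} is too coarse to resolve it. We do not know whether the optimal rate is attainable in polynomial time, or when the seed is charged to the memory. Finally, our model covers $T$ steps of DP-GD with Poisson sampling as a $T$-pass algorithm, but it does not cover a free secret permutation of the data.

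\appendix

\section{Proofs for Section \ref{sec:lower}}\label{app:lower}

We use Talagrand's inequality \cite{tal} in the following form. If $\nu$ is a standard Gaussian measure and $\nu'$ is any probability measure, there is a coupling of $\nu'$ and $\nu$ whose expected squared Euclidean distance is at most $2\,\KL(\nu'\|\nu)$.

\begin{lemma}\label{lem:window}
Let $\nu$ be the standard Gaussian measure on $\R^{w\times d}$. Let $a\in\R^w$ be random, with $\E[aa^\top]\preceq I/\alpha$ and $\sigma^2\|a\|^2\le1/2$ almost surely. Let $g\sim\mathcal N(0,\sigma^2I_d)$ be independent of $a$. For fixed $(a,g)$, let $\nu_{a,g}$ be the law of
\begin{equation}\label{eq:planted}
ag^\top+(I-\sigma^2aa^\top)^{1/2}Z,\qquad Z\sim\nu .
\end{equation}
Then, for every measurable set $A$ with $\nu(A)>0$,
\[
\E_{a,g}\ln\frac{\nu(A)}{\nu_{a,g}(A)}\le\frac{2\sigma^2}{\alpha}\ln\frac1{\nu(A)}.
\]
\end{lemma}

\begin{proof}
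Fix $a$, and let $W$ be the matrix \eqref{eq:planted} with $g$ random. The pair $(W,g)$ is jointly Gaussian. Computing covariances gives $W\sim\nu$ and
\[
g\mid W\sim\mathcal N(\sigma^2W^\top a,\ \varsigma^2I),\qquad \varsigma^2=\sigma^2(1-\sigma^2\|a\|^2)\ge\sigma^2/2 .
\]
By Bayes' rule, the law of $g$ given $W\in A$ has density $\nu_{a,g}(A)/\nu(A)$ with respect to the law of $g$. Therefore
\[
\E_g\ln\frac{\nu(A)}{\nu_{a,g}(A)}=\KL\big(\mathrm{law}(g)\,\big\|\,\mathrm{law}(g\mid W\in A)\big).
\]
These two laws are mixtures of the same Gaussian kernel, with mixing measures $\nu$ and $\nu(\cdot\mid A)$. Talagrand's inequality gives a coupling $(W',W'')$ of the mixing measures with $\E\|W'-W''\|_F^2\le2\ln(1/\nu(A))$. This coupling does not depend on $a$. By joint convexity of relative entropy, the last display is at most
\[
\frac{\sigma^4\,\E\|(W'-W'')^\top a\|^2}{2\varsigma^2}\le\sigma^2\,\E\|(W'-W'')^\top a\|^2 .
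\]
Averaging over $a$ bounds this by $(\sigma^2/\alpha)\,\E\|W'-W''\|_F^2$, which proves the claim.
\end{proof}

\subsection{Proof of Proposition \ref{prop:overlap}}

Set $\alpha=\ell/(\eps n)$ and $m=\lfloor\alpha^2/(4\sigma^2)\rfloor$. By \eqref{eq:cond},
\begin{equation}\label{eq:alpha}
\frac1n\le\alpha\le1,\qquad \frac{\sigma^2}{\alpha}=\sqrt{\frac{\ell}{nS}},\qquad \frac{\alpha^2}{4\sigma^2}=\frac1{4\eps}\sqrt{\frac{\ell S}{n}}\ge1 .
\end{equation}
In particular, $m\ge1$ and $m\ge\alpha^2/(8\sigma^2)$.

\paragraph{Step 1: marks and windows.}
Given the labels $y\in\R^n$, let $\pi_i=\min\{1,\alpha(1+y_i^2)\}$. Greedily partition $[n]$ into consecutive \emph{groups}, each of $\pi$-mass at most $1$. Two consecutive groups have total mass above $1$, so the number $G$ of groups satisfies $G\le2\alpha(n+\|y\|^2)+1$. Hence
\begin{equation}\label{eq:groups}
\E G\le5\alpha n,\qquad\text{and}\qquad \eps G\le7\ell\quad\text{if }\|y\|^2\le2n .
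\end{equation}
Independently in each group, mark at most one index, choosing $i$ with probability $\pi_i$. Define
\[
a_i=y_i\Big(\frac{\mathbf 1\{i\text{ is marked}\}}{\pi_i}-1\Big).
\]
Then $\E[a\mid y]=0$, and $a_i=-y_i$ for every unmarked $i$.

An index with $\pi_i=1$ forms a group by itself and has $a_i=0$. On any other group, the conditional covariance of $a$ is $\mathrm{diag}(y_i^2/\pi_i)-yy^\top\preceq I/\alpha$, with $y$ restricted to the group. Thus $\E[aa^\top\mid y]\preceq I/\alpha$. Within a group, the marked index has $|a_i|\le1/(2\alpha)$, and the unmarked indices have $\sum a_i^2\le1/\alpha$. Each group therefore contributes at most $2/\alpha^2$ to $\|a\|^2$.

Merge consecutive runs of $m$ groups into \emph{windows}, the last of which may be shorter. The windows depend only on $y$. The restriction $a^{(j)}$ of $a$ to window $j$ satisfies $\sigma^2\|a^{(j)}\|^2\le2m\sigma^2/\alpha^2\le1/2$. By \eqref{eq:groups}, the number $B$ of windows satisfies
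\begin{equation}\label{eq:windows}
\E B\le\frac{\E G}{m}+1\le\frac{40n\sigma^2}{\alpha}+1 .
\end{equation}

\paragraph{Step 2: three experiments.}
Draw $\mu\sim\mathcal N(0,\beta^2I)$, $g\sim\mathcal N(0,\sigma^2I)$, $y\sim\mathcal N(0,I_n)$ and $\omega$ independently, and then draw the marks. We run the algorithm on labels $y$ and one of three feature matrices.
\begin{itemize}
\item Under $\PP$, we take $X=y\mu^\top+W$, where $W$ is an independent standard Gaussian matrix. This is the experiment in the statement.
\item Under $\QQ$, we take $X=y\mu^\top+W$, where the block $W^{(j)}$ of window $j$ is given by \eqref{eq:planted}, with $a=a^{(j)}$ and independent matrices $Z^{(j)}$.
\item Under $\QQ_0$, we generate $X$ as under $\QQ$ and then replace the marked rows by zero.
\end{itemize}
Under $\QQ$, an unmarked row equals $y_i(\mu-g)$ plus a function of $a$ and the matrices $Z^{(j)}$. Hence, under $\QQ_0$, the dataset depends on $(\mu,g)$ only through $\mu-g$.

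\paragraph{Step 3: comparing $\PP$ and $\QQ$.}
Let $\Pi$ list the states at the end of every window in every pass. It has at most $SB$ bits, and $u$ is a function of $(\Pi,\omega)$. Let $K$ be the relative entropy of the $\PP$-law of $(\mu,g,y,a,\omega,\Pi)$ with respect to its $\QQ$-law.

Fix $(\mu,y,\omega)$. A given value of $\Pi$ occurs exactly when each window, in each pass, maps its recorded entry state to its recorded exit state. This event is a product set $A_1\times\dots\times A_B$ in the variables $W^{(1)},\dots,W^{(B)}$. These blocks are independent given $(y,a,g)$ in both experiments, so
\[
K=\E_\PP\sum_{j\le B}\ln\frac{\nu(A_j)}{\nu_{a^{(j)},g}(A_j)} .
\]
Under $\PP$ and given $y$, the pair $(a,g)$ is independent of $(\mu,\omega,\Pi)$, and hence of the sets $A_j$. We may thus apply Lemma \ref{lem:window} to each term. Furthermore, $\E_\PP\sum_j\ln(1/\nu(A_j))$ is the entropy of $\Pi$ given $(\mu,y,\omega)$, which is at most $S\,\E B$. Using \eqref{eq:alpha}, \eqref{eq:windows} and $S\le n\ell$, we obtain
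\begin{equation}\label{eq:K}
K\le\frac{2\sigma^2}{\alpha}\,S\,\E B\le80\ell+2\sqrt{\ell S/n}\le82\ell .
\end{equation}

\paragraph{Step 4: comparing $\QQ$ and $\QQ_0$.}
Let $\varrho=\sigma/\sqrt{\sigma^2+\beta^2}$ and
\[
\chi=\varrho\,\mu/\beta+\sqrt{1-\varrho^2}\;g/\sigma .
\]
The vector $\chi$ is standard Gaussian. It is independent of $\mu-g$, because $\varrho\beta=\sqrt{1-\varrho^2}\,\sigma$. Consider the event
\[
E=\big\{\ip{u,\chi}\ge\sqrt{2M\ell},\ \ \|y\|^2\le2n\big\}.
\]
Under $\QQ_0$, the vectors $u$ and $\chi$ are independent, so $\QQ_0(E)\le e^{-M\ell}$. The datasets of $\QQ$ and $\QQ_0$ differ in at most $G\le n$ samples. Conditioning on everything except $\omega$, group privacy and \eqref{eq:groups} give
\[
\QQ(E)\le e^{7\ell}\big(\QQ_0(E)+n\delta\big)\le2e^{-(M-7)\ell}\le e^{-(M-8)\ell}.
\]

\paragraph{Step 5: conclusion.}
Data processing gives $\PP(E)\ln(1/\QQ(E))\le K+\ln2$. Together with \eqref{eq:K}, this yields $\PP(E)\le83/(M-8)$. Under $\PP$, the vector $g$ is symmetric and independent of $(u,\mu,y)$. Therefore
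\[
\PP(E)\ge\tfrac12\,\PP\big(\ip{u,\mu}\ge\beta\sqrt{2M\ell}/\varrho,\ \ \|y\|^2\le2n\big).
\]
Chebyshev's inequality gives $\PP(\|y\|^2>2n)\le2/n$. Since $\varrho^{-2}=1+\beta^2/\sigma^2$, the claim follows. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

The bound $\cR^*(S)\ge c\gamma$ is the classical non-private one. It follows from Assouad's lemma \cite{tsy} with $\Sigma=I$, $\zeta=1$ and $\theta^*\in\{\pm\frac1{2\sqrt n}\}^d$. It remains to prove that $\cR^*(S)\ge c\min\{1,\Psi\}$, where
\[
\Psi=\frac{\gamma^{3/2}}{\eps}\sqrt{\frac{dL}{S}}=\frac{d^2\sqrt L}{\eps n^{3/2}\sqrt S}.
\]

Take $M=1000$ and $\ell=L/(64M)$. Assumption \ref{ass:range} gives $1\le\ell\le d\le\eps n$ and $n\delta\le\sqrt\delta\le e^{-M\ell}$. If $S>n\ell$, then $\Psi\le C\gamma^2/\eps\le C\gamma$. If $S<16\eps^2n/\ell$, then $\Psi/\gamma=(d/S)\sqrt{LS/(\eps^2n)}\le C$. In both cases the classical bound suffices, so we may assume \eqref{eq:cond}.

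Choose $\beta$ such that $\beta^2d=\min\{1/2,\ \sigma^2d^2/L\}$. Then $\beta^2d\ge c\min\{1,\Psi\}$, and
\[
2M\ell\,(1+\beta^2/\sigma^2)\le\frac L{32}\Big(1+\frac dL\Big)\le\frac d{16}.
\]
By Proposition \ref{prop:overlap} and concentration of $\|\mu\|^2$, with probability at least $3/4$ we have
\[
\ip{u,\mu}_+^2\le\beta^2d/16,\qquad \beta^2d/2\le\|\mu\|^2\le2\beta^2d\le1 .
\]
On this event, \eqref{eq:overlap} gives $\cR(\hat\theta)\ge\beta^2d/8-\beta^2d/32$. Hence some $\mu$ with $\|\mu\|\le1$ has expected risk at least $c\beta^2d$. \qed

\subsection{Proof of Corollary \ref{cor:prop}}

Let $S=\max\{ps,d\}$ and $t=S/(dL)$. Since $L\to\infty$, we have $1/L\le t\to0$. Take $\ell=\sqrt t\,L$, $M=t^{-1/8}$ and $\beta^2=1/(2d)$. Then $\ell\to\infty$, $\ell=o(n)$, $S=o(n\ell)$ and $M\ell=o(L)$, so \eqref{eq:cond} holds for large $n$. The threshold in Proposition \ref{prop:overlap} equals
\[
M\Big(\frac\ell d+\frac{\eps n^{3/2}\sqrt S}{2d^2\sqrt\ell}\Big)=O\big(M(t^{1/2}+t^{1/4})\big)=o(1).
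\]
Since $M\to\infty$, it follows that $\ip{u,\mu}_+\to0$ in probability. We also have $\|\mu\|^2\to1/2$ in probability. By averaging, both limits hold along some deterministic sequence of vectors $\mu$. The claim now follows from \eqref{eq:overlap}. \qed

\section{Proofs for Section \ref{sec:upper}}\label{app:upper}

We use the following standard estimates, see e.g.\ \cite{ver}. A chi-squared variable satisfies $\PP(\chi^2_b\le b/2)\le e^{-b/16}$ and $\PP(\chi_k^2>t)\le2^{k/2}e^{-t/4}$. A $b\times d$ standard Gaussian matrix has operator norm above $\sqrt b+\sqrt d+t$ with probability at most $e^{-t^2/2}$. The unit sphere of $\R^b$ has a $1/2$-net of size at most $5^b$, and restricting to such a net reduces an operator norm by a factor of at most $2$.

\subsection{Proof of Proposition \ref{prop:test}}

If $J\ge\min\{k,N\}$, every input is spread, because $\|V_A\|_\op^2\le|A|D\le2JD$ for $|A|\le2k$. All claims are then immediate. Assume from now on that $J<\min\{k,N\}$, so that $b\le97k/J$.

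\paragraph{Memory and claim (i).}
One interval of each length is open at any time, so at most $16N/J$ vectors are stored. An entry of magnitude above $\sqrt{\Lambda b}$ causes immediate rejection, so each stored entry takes $O(\ln n)$ bits. This gives the memory bound. Zeroing a row cannot increase the operator norm of any tested matrix, which proves (i).

For the other two claims, note that rounding changes the operator norm of a tested matrix by at most $b\le\sqrt{\Lambda b}/2$.

\paragraph{Claim (ii).}
Fix a set $A$ with $|A|\le2k$ and a unit vector $u$ with $\sum_{i\in A}\ip{v_i,u}^2>27J\Lambda$. Give index $i$ the energy $\ip{v_i,u}^2\mathbf 1\{i\in A\}$, which is at most $D\le\Lambda$. Scan the indices, and close a segment as soon as its energy reaches $18\Lambda$. Every segment has energy below $27\Lambda$, so at least $J$ segments are closed.

Among the first $J$ segments, fewer than $J/4$ are longer than $4N/J$, and fewer than $J/4$ contain more than $8k/J$ elements of $A$. Keep the others, of which there are at least $J/2$.

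A kept segment with length in $(2^{h-1},2^h]$ is covered by at most two dyadic intervals of level $h$, and $2^h<8N/J$. Assign it to one that carries at least half of its energy. An interval of level $h$ meets at most three disjoint segments longer than $2^{h-1}$. We thus obtain at least $J/6$ distinct tested intervals $I$, each containing a set $A_I$ with $|A_I|\le b$ and $\|V_{A_I}\|_\op^2\ge9\Lambda$.

For each of them, fix a unit vector $e_I$ such that $f_I=V_{A_I}^\top e_I$ has $\|f_I\|^2\ge9\Lambda$. With probability at least $1-e^{-b/16}$,
\[
\|G_IV_{A_I}^\top\|_\op\ge\|G_If_I\|\ge\sqrt{9\Lambda b/2}>2\sqrt{\Lambda b},
\]
in which case the test rejects. The matrices $G_I$ are independent, so the acceptance probability is at most $e^{-bJ/96}\le e^{-k}$.

\paragraph{Claim (iii).}
There are at most $3n$ intervals. With probability at least $1-3ne^{-k}$, all of them satisfy $\|G_I\|_\op^2\le D$. Condition on such matrices. For a unit vector $z\in\R^b$ and a set $A$ with $|A|\le b$, independence and Markov's inequality give
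\[
\PP\Big(\sum_{i\in A}\ip{z,G_Iv_i}^2>\frac{\Lambda b}{16}\Big)\le2^b\exp\Big(-\frac{\Lambda b}{256D}\Big)=2^bn^{-C_0b/256}.
\]
Take a union bound over the intervals, the at most $n^b$ nonempty sets $A$, and a $1/2$-net of vectors $z$. For $C_0$ large, with overall probability at least $1-n^{-3}$, every tested matrix has operator norm at most $\sqrt{\Lambda b}/2$ before rounding. The test then accepts. \qed

\subsection{Proof of Proposition \ref{prop:onesided}}

Let $\mathcal S_j$ be the set of vectors in $[0,1]^N$ with at most $j$ nonzero entries. If $V$ is spread, then $\|\bar V_A\|_\op^2\le\eta$ for all $|A|\le2k$.

\begin{lemma}\label{lem:fixed}
Suppose that $V$ is spread and that $\|\bar V_A\xi\|\le\sqrt k/2$ for all $|A|\le k$. Then $\Phi$ has a fixed point $\lambda^*\in\mathcal S_{k-1}$ that maximizes $F$ over $\mathcal S_k$, and
\[
F(\lambda^*)-\tfrac12\le\max\{F(0),F(\lambda^r)\}\le F(\lambda^*).
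\]
\end{lemma}

\begin{proof}
For $\lambda\in\mathcal S_k$ and $|A|\le k$,
\begin{equation}\label{eq:sparse}
\|\bar V_A(\xi+\bar V^\top\lambda)\|\le\sqrt k/2+\eta\sqrt k<\sqrt k .
\end{equation}
Hence fewer than $k$ of the inner products in \eqref{eq:F} exceed $1$, and $\Phi(\mathcal S_k)\subseteq\mathcal S_{k-1}$.

For $\lambda,\lambda'\in\mathcal S_k$, let $A$ be the union of the supports of their images. Both $A$ and the support of $\lambda-\lambda'$ have size at most $2k$, so
\[
\|\Phi(\lambda)-\Phi(\lambda')\|\le\|\bar V_A\bar V^\top(\lambda-\lambda')\|\le\eta\|\lambda-\lambda'\|.
\]
Thus $\Phi$ is a contraction of the closed set $\mathcal S_k$, and it has a fixed point $\lambda^*\in\mathcal S_{k-1}$.

Next, $\Phi(\lambda)$ is the projection of $\lambda+\nabla F(\lambda)$ onto $[0,1]^N$. Therefore $\ip{\nabla F(\lambda^*),\lambda-\lambda^*}\le0$ for every $\lambda$ in the cube. For $\lambda\in\mathcal S_k$ and $h=\lambda-\lambda^*$,
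\begin{equation}\label{eq:taylor}
F(\lambda)-F(\lambda^*)=\ip{\nabla F(\lambda^*),h}+\tfrac12\big(\|\bar V^\top h\|^2-\|h\|^2\big).
\end{equation}
Since $h$ is $2k$-sparse, both terms are non-positive. So $\lambda^*$ maximizes $F$ over $\mathcal S_k$. All iterates lie in $\mathcal S_k$, which gives the upper bound.

Each rounding has norm at most $1/(100\sqrt k)$. As $\eta\le1/2$, the contraction gives
\[
\|\lambda^r-\lambda^*\|\le2^{-r}\sqrt k+\frac2{100\sqrt k}\le\frac3{100\sqrt k}.
\]
By \eqref{eq:sparse}, the restriction of $\nabla F(\lambda^*)$ to any $2k$ coordinates has norm at most $3\sqrt{2k}$. Then \eqref{eq:taylor} yields $F(\lambda^r)\ge F(\lambda^*)-1/2$.
\end{proof}

We now prove the proposition. On every input, $\perp$ has probability at least $1/2$, so $\mathsf M_V(\perp)\le2\,\mathsf M_{V'}(\perp)$. It therefore suffices to consider events $E\subseteq\R^d$. If $V$ is not spread, then $\mathsf M_V(E)\le e^{-k}$ by Proposition \ref{prop:test}(ii). Assume then that $V$ is spread, in which case so is $V'$.

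Given that the test accepts, the output divided by $\tau$ has sub-probability density
\[
f_V(T)=\tfrac12(2\pi)^{-d/2}\exp\big(-\max\{F(0),F(\lambda^r)\}\big),\qquad\text{where }\xi=T-\sum_i\bar v_i .
\]
Call $T$ \emph{regular} if this $\xi$ satisfies $\|\bar V_A\xi\|\le\sqrt k/4$ for all $|A|\le k$. For standard Gaussian $\xi$, the variable $\|\bar V_A\xi\|^2$ is stochastically dominated by $\eta\chi_k^2$. Since $f_V$ is bounded by the Gaussian density of $\xi$, the irregular points have $f_V$-mass at most
\[
n^k\,\PP(\chi_k^2>16k\ln n)\le(\sqrt2\,n^{-3})^k\le e^{-k}.
\]

Fix a regular $T$, and let $j$ be the zeroed row. We use primes for the objects associated with $V'$ at the same point $T$. Then $\xi'=\xi+\bar v_j$, and $\|\bar V'_A\xi'\|\le\sqrt k/4+\eta\le\sqrt k/2$ for $|A|\le k$. Lemma \ref{lem:fixed} thus applies to both inputs.

Let $\lambda^*$ and $\lambda'$ be the two fixed points. Since row $j$ of $V'$ is zero, $\lambda'_j=0$. With $e_j$ the $j$-th coordinate vector, it follows that $\lambda'+e_j\in\mathcal S_k$, and
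\[
F(\lambda^*)\ge F(\lambda'+e_j)=F'(\lambda')-\tfrac32 .
\]
By Lemma \ref{lem:fixed}, $f_V(T)\le e^2f_{V'}(T)$. We integrate this inequality over the regular points of $E/\tau$. Proposition \ref{prop:test}(i) then completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:upper}}

\paragraph{Resources.}
Besides the test, the algorithm stores $\theta$, $\sum_iv_i$, two vectors of the form $V^\top\lambda^t$, and a constant number of scalars. All of them lie on grids of inverse polynomial mesh and have polynomial magnitude. They are thus stored exactly in $O(d\ln n)\le s/2$ bits. By the choice of $J$, the test uses at most $s/2$ bits. The subsampling choices are read from the seed, so the vectors $v_i$ can be recomputed in every pass. Each batch takes at most $r$ passes, with the test running during the first. In total, $p\le Hr\le C\ln^2n$.

\paragraph{Privacy.}
Consider two datasets that differ in sample $j$. If $j$ belongs to no batch, the outputs have the same law. Otherwise, condition on the iterate at the start of its batch and on the subsampling choices for all other samples. These have the same law under both datasets.

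Let $\mathsf M_0$ be the output law of Algorithm \ref{alg:sum} on this batch when $j$ is dropped. Let $\mathsf M_1$ and $\mathsf M_1'$ be the laws under the two datasets when $j$ is kept. Since $\|v_i\|^2\le D$ always holds, Proposition \ref{prop:onesided} gives
\begin{align*}
(1-q)\mathsf M_0(E)+q\,\mathsf M_1(E)&\le(1-q+qe^2)\,\mathsf M_0(E)+e^{-k}\\
&\le\Big(1+\frac{qe^2}{1-q}\Big)\big[(1-q)\mathsf M_0(E)+q\,\mathsf M_1'(E)\big]+e^{-k}.
\end{align*}
For $q=\eps/20$, the prefactor is at most $e^{\eps/2}$. The later batches are post-processing, so the final output is $(\eps/2,e^{-k})$-DP.

If $L<d$, then $e^{-k}\le\delta$ and we are done. Suppose that $L=d$. On every dataset, each possible output has probability at least $n^{-1}(3n^2)^{-d}$. As $k\ge6d\ln n$ and $\eps\ge1/n$, the quantity $e^{-k}$ is at most $\eps/2$ times this probability. The probabilities of any output on adjacent datasets then have ratio at most $e^{\eps/2}+\eps/2\le e^\eps$. Hence the algorithm is $(\eps,0)$-DP.

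\paragraph{Accuracy.}
Fix a batch and condition on the current $\theta$. The residual $y_i-x_i^\top\theta$ is centered Gaussian with variance at most $9$. A sample is therefore truncated with probability at most $3n^{-8}$. The Cauchy--Schwarz inequality and the rounding bound $\sqrt d/n^2$ give
\[
\|\kappa\,\E g_i-\Sigma(\theta^*-\theta)\|\le C/n .
\]
For unit $u$, we have $|\ip{v_i,u}|\le|\ip{x_i,u}|+1$. This implies $\E\exp(\ip{v_i,u}^2/16)\le e^{1/8}\sqrt2\le2$. Consequently, the following statements hold together with probability at least $1-Cn^{-3}$.
\begin{itemize}
\item The test accepts, by Proposition \ref{prop:test}(iii).
\item We have $\ip{\bar v_i,\xi}\le1$ for all $i$, because $\|\bar v_i\|^2\le\eta$.
\item We have $\|\xi\|^2\le C(d+\ln n)$.
\item We have $\|\sum_i(v_i-\E v_i)\|^2\le CN(d+\ln n)$, by the sub-Gaussian Hoeffding inequality and a $1/2$-net.
\end{itemize}
The second statement gives $\lambda^1=0$, so all the iterates $\lambda^t$ vanish. The batch is then finished after one reading, and the next batch can start within the same pass. A union bound over the batches proves the one-pass claim.

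On this event, the noisy sum is released according to an independent fair coin. If it is released, then $\|\hat g-\Sigma(\theta^*-\theta)\|\le\Delta$, where
\[
\Delta^2=\frac{C\kappa^2(d+\ln n)(N+\tau^2)}{q^2N^2}+\frac C{n^2}\le\frac{C\ln^Cn}{\eps^2}\big(\gamma+J\gamma^2\big).
\]
Here we used $D\le Cd\ln n$. Since $\|I-\Sigma/2\|_\op\le3/4$, each update satisfies
\[
\|\theta_{\rm new}-\theta^*\|\le\tfrac34\|\theta-\theta^*\|+\tfrac12\Delta+\tfrac1n .
\]
With probability at least $1-e^{-H/8}$, at least $H/4\ge4\ln n$ of the coins lead to a release. Accounting also for the final uniform output, we get $\|\hat\theta-\theta^*\|\le2\Delta+C/n$ with probability $1-O(1/n)$.

We always have $\cR(\hat\theta)\le\|\hat\theta-\theta^*\|^2\le4$, so $\E[\cR(\hat\theta)]\le C\Delta^2+C/n$. Finally, $J\le1+C\ln n\sqrt{nL/s}$, which gives
\[
J\gamma^2\le\gamma+C\ln n\cdot\gamma^{3/2}\sqrt{dL/s}.
\]
This proves the theorem. \qed

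\end{document}
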